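# On the Hitting-Time Exponent of Gradient Descent with Stochastic Rounding on Fixed-Point Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a constant factor in the exponent, how long gradient descent with stochastic rounding takes to reach the minimizer of a quadratic objective with a random eigenbasis. Suppose that the grid has $2M+1$ values per coordinate, the minimizer is a grid point in the central half of the range, and the eigenvalues have standard deviation of order $\lambda_{\max}$. Then, with high probability, the hitting time is
$$\exp\Big(\Theta\Big(\sum_{i=1}^d\log\big(1+\min\{M^2,\lambda_{\max}/\lambda_i\}\big)\Big)\Big).$$
The constants are independent of $M$ and of the condition number, the Hessian may be singular, and $d$ only needs to exceed a power of $\log M$. The previous bounds assumed a bounded condition number and placed the exponent between $d/\log M$ and $Md$. We also prove an $e^{\Omega(d)}$ lower bound under a scale-free spectral condition, which covers low-rank Hessians, power-law spectra, and arbitrarily small step sizes. For Gaussian least squares with $n=o(d)$ samples, it replaces a lower bound polynomial in $d/n$.

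## 1 Introduction

Stochastic rounding (SR) lets gradient descent (GD) keep moving when its updates are smaller than the spacing of the number format (Gupta et al., 2015). Most analyses of the resulting iteration, SR-GD, estimate the optimization error caused by rounding (Li et al., 2017; Li and De Sa, 2019; Xia et al., 2025).

Kim and Park (2026) asked instead for the time $\tau$ at which SR-GD reaches a grid minimizer. Their main theorem concerns a Hessian with a Haar-random eigenbasis and eigenvalues of variance $\Omega(1)$ in a fixed interval $[a,b]\subset(0,\infty)$. It gives $\tau\ge e^{\rho d}$ with high probability. They also prove $\tau\le e^{O(d)}$ when the grid range $M$ and the condition number $\kappa$ are fixed.

However, the two bounds move in opposite directions as the grid becomes larger. Their explicit constants give
$$c_{a,b}\,\frac{d}{\log(8M)}\le\log\tau\le C\,dM\kappa\log(2\kappa),$$
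where we suppress the dependence on the step size and the variance. This leaves open whether extra bits make the minimizer easier or harder to reach, and how small eigenvalues affect the answer.

### 1.1 Contributions

We first identify the order of $\log\tau$ as a function of the grid range and the entire spectrum.

- The exponent is the truncated log-determinant displayed in the abstract, with matching upper and lower bounds (Theorem 1). No lower bound on the eigenvalues is needed.
- For bounded $\kappa$, the exponent is $\Theta(d)$ with constants independent of $M$. Thus neither the factor $1/\log M$ nor the factor $M$ is necessary.
- For Gaussian least squares with $n/d$ bounded away from $0$ and $1$ and $n<d$, the hitting time is $(M+1)^{\Theta(d)}$, a power of the total number of grid points (Corollary 4).

We next show that an exponential lower bound needs no bounds on the sizes of the eigenvalues.

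- If an upper and a lower quantile of the spectrum differ by a constant factor, then $\tau\ge e^{\Omega(d)}$, uniformly in $M$ and in the step size (Theorem 3).
- This applies to Gaussian least squares with any $1\le n\le d/2$. For $n=o(d)$, Corollary 9 of Kim and Park (2026) gives $\tau\ge(d/n)^{1-\epsilon}$ from a distant initializer.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_0$ for the number of nonzero coordinates of $x$. The vector $x_I$ agrees with $x$ on $I\subseteq[d]$ and vanishes elsewhere. Let $|u|_{\mathbb Z}$ be the distance from $u\in\mathbb R$ to $\mathbb Z$, and let $D(x)\triangleq\sum_i|x_i|_{\mathbb Z}$. We use the convention $1/0=\infty$. The positive constants $c,C$ may change between occurrences.

### 2.2 Fixed-point grid and stochastic rounding

We use the model of Kim and Park (2026). The grid is $\mathcal W\triangleq\{-M\Delta,\dots,-\Delta,0,\Delta,\dots,M\Delta\}^d$, and $\mathcal W^\circ$ consists of its points with no coordinate equal to $\pm M\Delta$. The map $\mathrm{SR}$ clips each coordinate to $[-M\Delta,M\Delta]$ and then rounds it without bias to a neighboring grid value. All roundings use independent randomness.

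### 2.3 Gradient descent with stochastic rounding on quadratic objectives

Fix $S\in(0,1)$, $w^\star\in\mathcal W^\circ$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ with $0\le\lambda_1\le\dots\le\lambda_d$ and $\lambda_d>0$. Let $A=U\Lambda U^\top$, where $U$ is a Haar orthogonal matrix. For $f(w)=\frac12(w-w^\star)^\top A(w-w^\star)$ and $0<\eta\le S/\lambda_d$, SR-GD is
$$w^{(t+1)}=\mathrm{SR}\big(w^{(t)}-\eta A(w^{(t)}-w^\star)\big).$$
Almost surely $\ker A$ contains no nonzero integer vector, so $w^\star$ is the only grid minimizer. Let $\tau$ be its hitting time, and let $m\triangleq M-\|w^\star\|_\infty/\Delta\ge1$ be its margin from the boundary.

**Normalized dynamics.** Put $z_t\triangleq(w^{(t)}-w^\star)/\Delta$, $H\triangleq\eta A$, $\mu_i\triangleq\eta\lambda_i$, and $J\triangleq I_d-H$. The states are the integer points of a box $B$ with integer vertices, where $[-m,m]^d\subseteq B\subseteq[-2M,2M]^d$. Let $\Pi$ be the projection onto $B$, and define
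$$Tz\triangleq\Pi(Jz),\qquad F(z)\triangleq\tfrac12z^\top Hz.$$
Then $z_{t+1}$ is the stochastic rounding of $Tz_t$ to $\mathbb Z^d$. Clipping and rounding commute, so we may also write
$$z_{t+1}=\Pi(Jz_t+\xi_t),\qquad Jz_t+\xi_t\in\mathbb Z^d.\tag{1}$$
Given the past, the coordinates of $\xi_t$ are independent and centered, and each ranges over an interval of length one. The variance of the $i$-th lies between $\frac12|(Hz_t)_i|_{\mathbb Z}$ and $|(Hz_t)_i|_{\mathbb Z}$.

## 3 SR-GD with on-grid solutions

Section 3.1 gives the two-sided bound, and Section 3.2 gives the scale-free lower bound. Probabilities written as $\Pr$ in these statements are over rounding, with $A$ fixed.

### 3.1 Hitting times and the truncated log-determinant

For $r\ge1$, define
$$\Phi_r\triangleq\sum_{i=1}^d\log\big(1+\min\{r^2,\lambda_d/\lambda_i\}\big)\in[\,d\log2,\ d\log(1+r^2)\,].$$
With $\bar\lambda\triangleq d^{-1}\sum_i\lambda_i$ and a constant $v>0$, we assume in this subsection that
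$$\eta=S/\lambda_d,\qquad d^{-1}\sum_i(\lambda_i-\bar\lambda)^2\ge v^2\lambda_d^2.\tag{2}$$

**Theorem 1.** *There are $c,C>0$, depending only on $S$ and $v$, with the following property. Assume Eq. (2) and $d\ge C\log^C(3M)$. With probability at least $1-e^{-c\sqrt d}$ over $U$, every initializer $w^{(0)}\in\mathcal W\setminus\{w^\star\}$ satisfies*

*(i) $\Pr(\tau\le e^{c\Phi_m})\le e^{-c\sqrt d}$;*

*(ii) $\Pr(\tau>e^{C\Phi_M})\le e^{-d}$, provided that $m\ge M/2$.*

*In particular, if $\|w^\star\|_\infty\le M\Delta/2$, then $\log\tau=\Theta(\Phi_M)$ with probability $1-e^{-\Omega(\sqrt d)}$.*

The last assertion follows from $\Phi_M\le3\Phi_m$ for $m\ge M/2$. Parts (i) and (ii) are proved in Appendices B and C. We do not determine the leading constant of $\log\tau$.

The hypotheses of Theorem 1 of Kim and Park (2026) imply Eq. (2). Since $\Phi_m\ge d\log 2$, part (i) gives their hitting-time bound with an exponent independent of $M$. The following table evaluates the exponent for three families satisfying Eq. (2).

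| Spectrum | Order of $\log\tau$ |
|---|---|
| Bounded condition number | $d$ |
| $\Theta(d)$ eigenvalues equal to $\lambda_1=\lambda_d/\kappa$ | $d\log(1+\min\{M^2,\kappa\})$ |
| $k$ zero eigenvalues, the others of order $\lambda_d$ | $d+k\log M$ |

The exponent has a geometric meaning: the ellipsoid $\{z:z^\top Hz+\|z\|^2/M^2\le d\}$ has volume $e^{\Phi_M/2+O(d)}$.

**Persistent distance.** The first step of the proof holds without any relation between $d$ and $M$.

**Proposition 2.** *Assume Eq. (2) and fix $K\ge2/(1-S)$. There are $\rho,c,C>0$, depending only on $S,v,K$, such that the following holds for all $M$ and all $d\ge C$. With probability at least $1-e^{-c\sqrt d}$ over $U$, every $z_0\ne0$ satisfies*
$$\Pr\Big(\|z_{t+1}\|^2\ge\min\{\rho d,\,2\sqrt{\rho d}\,\|z_t\|\}\text{ for all }t<e^{\rho d/4}\Big)\ge1-e^{-c\sqrt d}.$$
*At times with $\|z_t\|\le K\sqrt d$, one may replace $\|z_{t+1}\|^2$ by $\|z_{t+1}\|_0$.*

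Kim and Park prove this recurrence for the Hamming distance, with $\rho$ depending on $M$. The Euclidean version yields the same optimization error $\frac12\lambda_1\Delta^2\rho d$, now with $\rho$ independent of $M$.

**Proof sketch of Theorem 1.** A single rounding has only $2^d$ outcomes, and we obtain larger exponents by following the chain over many steps. The rounding noise sustains itself: after a noisy step, almost all coordinates are noisy again (Lemma 7). States with little noise form small, well-separated clusters, so the time spent in them can be deleted. Over the last $m^{1/8}$ remaining steps before $\tau$, the chain is a perturbed linear recursion. Each eigendirection then contributes a constant to the exponent for every dyadic time scale below $1/\mu_i$ (Lemma 9).

For the upper bound, we bias the rounding probabilities so that the chain follows a copy started at the minimizer. The relative entropy of this bias on time scale $t$ is essentially the number of eigenvalues $\mu_i\le1/t$. Summing over dyadic scales again gives $\Phi_M$.

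### 3.2 Exponential hitting times without spectral bounds

Eq. (2) fails for spectra of rank $o(d)$, for power laws, and for small step sizes. The next theorem covers these cases. Its proof is in Appendix D.

**Theorem 3.** *Let $\gamma\in(0,1/4]$ and $k\triangleq\lceil\gamma d\rceil$, and suppose that*
$$(1+\gamma)\lambda_k\le\lambda_{d+1-k}.\tag{3}$$
*There are $c,C>0$, depending only on $S,\gamma$, such that the following holds for $d\ge C$, with probability at least $1-e^{-cd}$ over $U$. For all $M$, $w^\star\in\mathcal W^\circ$, $\eta\in(0,S/\lambda_d]$, and $w^{(0)}\ne w^\star$,*
$$\Pr(\tau\le e^{cd})\le3d^{-1/3}.$$

Both sides of Eq. (3) may vanish, so it holds with $\gamma=1/4$ for every rank between $1$ and $d/2$. With a smaller $\gamma$, it holds for the spectrum $\{j^{-s}:j\in[d]\}$ for any fixed $s>0$. We do not prove a matching upper bound in this generality.

**Gaussian least squares.** Let $A=X^\top X/n$, where $X\in\mathbb R^{n\times d}$ has independent standard Gaussian entries.

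**Corollary 4.** *Let $\eta=S/\lambda_d$ and $w^{(0)}\neq w^\star$. Each of the following holds with probability $1-o(1)$, with constants independent of $M$.*

*(i) If $1\le n\le d/2$, then $\tau\ge e^{\Omega(d)}$.*

*(ii) If $\gamma d\le n\le(1-\gamma)d$ for a constant $\gamma>0$, $m\ge M/2$, and $d\ge C\log^C(3M)$, then $\tau=(M+1)^{\Theta(d)}$.*

*Proof.* Given its spectrum, $A$ has a Haar eigenbasis, so (i) follows from Theorem 3. In (ii), the $n$ singular values of $X$ lie in $[(\sqrt d-\sqrt n)/2,\,3\sqrt d]$ with probability $1-e^{-\Omega(d)}$ (Vershynin, 2012, Corollary 5.35). Then at least $\gamma d$ eigenvalues vanish and at least $\gamma d$ are of order $\lambda_d$. Hence Eq. (2) holds and $\Phi_M=\Theta(d\log(M+1))$. Apply Theorem 1. □

## A Shared matrix and rounding estimates

In Appendices A–C we assume Eq. (2). Constants depend only on $S$, $v$, and any fixed parameter of the statement being proved. The dimension is always larger than such a constant.

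### A.1 Standard estimates

We use the following facts.

- For $\epsilon\le1$, the unit sphere of $\mathbb R^k$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$. By comparing volumes, at most $(5(r+1))^d$ integer vectors have norm at most $r\sqrt d$.
- Let $Y$ be a sum of independent $[0,1]$-valued variables. The Chernoff bounds give $\Pr(Y<a/2)\le e^{-a/8}$ if $\mathbb EY\ge a$, and $\Pr(Y>2a)\le e^{-a/3}$ if $\mathbb EY\le a$.
- Let $y$ be uniform on the unit sphere of $\mathbb R^n$, and let $P$ be an orthogonal projection of rank $k\le n-2$. The density of $Py$ is at most $(n/2\pi)^{k/2}$, so for every $a$,
$$\Pr(\|Py-a\|\le\epsilon)\le\big(\epsilon\sqrt{en/k}\big)^k.\tag{A.1}$$
- Let $\zeta$ have independent centered coordinates in $[-1,1]$, and let $Q$ be symmetric with $\|Q\|\le c$. The moment-generating form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states, with absolute constants, that
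$$\mathbb E\exp(\zeta^\top Q\zeta-\mathbb E\,\zeta^\top Q\zeta)\le\exp(C\operatorname{tr}Q^2).\tag{A.2}$$

### A.2 Haar eigenbases

The next proof uses the decomposition of $Hx$ and the splitting of the spectrum from Kim and Park (2026, Lemma 28 and Appendix E.1.3).

**Lemma 5.** *Fix $\omega\in(0,1]$. For every unit vector $x$, orthogonal projection $P$ of rank at least $\omega d$, $a\in\mathbb R^d$, and $\epsilon>0$,*
$$\Pr(\|P(Hx-a)\|\le\epsilon)\le(C\epsilon)^{cd}.$$

*Proof.* Put $\sigma=Sv$ and $\bar\mu=\eta\bar\lambda$. Since $\mu_i\in[0,1]$, the positive and negative parts of $\mu_i-\bar\mu$ both have average at least $\sigma^2/2$. Hence each set $I_\pm=\{i:\pm(\mu_i-\bar\mu)\ge\sigma^2/4\}$ has at least $\sigma^2d/4$ elements.

Write $Hx=qx+Ry$, where $R\ge0$ and $y\perp x$ is a unit vector. The law of $H$ is invariant under rotations fixing $x$. So, given $q$ and $R>0$, the vector $y$ is uniform on the unit sphere of $x^\perp$.

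On one of the sets $I_\pm$, all $\mu_i$ are at distance at least $\sigma^2/4$ from $q$. Thus $R\ge\frac{\sigma^2}4\min_\pm\|(U^\top x)_{I_\pm}\|$, and Eq. (A.1) gives $\Pr(R\le\sqrt\epsilon)\le(C\sqrt\epsilon)^{\sigma^2d/4}$.

If $R>\sqrt\epsilon$, project further onto a fixed subspace of $\operatorname{range}(P)\cap x^\perp$ of dimension $\lceil\omega d/2\rceil$. By Eq. (A.1), the event has conditional probability at most $(C\sqrt\epsilon)^{\omega d/2}$. Add the two bounds. □

**Lemma 6.** *There are constants $\alpha,\delta\in(0,1/8]$ and $p\ge1$ such that, with $\theta(r)\triangleq r(2+r)^{-p}$, the following hold with probability at least $1-e^{-c\sqrt d}$.*

*(G1) $\|Hx\|\ge\alpha\|x\|$ whenever $x$ agrees, outside at most $2\delta d$ coordinates, with a real multiple of a vertex of $B$. The multiple may be zero.*

*(G2) For every $x\in\mathbb Z^d\setminus\{0\}$, fewer than $\delta^2d/2$ indices satisfy $|(Hx)_i|_{\mathbb Z}<\theta(\|x\|/\sqrt d)$.*

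*(G3) For all $i$ and all $a_1\ge\dots\ge a_d\ge0$, we have $\sum_ja_jU_{ij}^2\le\frac2d\sum_ja_j+2a_1/\sqrt d$.*

*Proof.* Let $c_1$ be the exponent in Lemma 5 for $\omega=1$, and set $\delta=\min\{1/8,c_1/6\}$. The vectors in (G1) lie in at most $4^d$ subspaces of dimension at most $3\delta d$. Take an $\alpha$-net of the unit sphere of each. All net points satisfy $\|Hx\|>2\alpha$, except with probability
$$4^d(3/\alpha)^{c_1d/2}(2C\alpha)^{c_1d}\le e^{-d}$$
for small $\alpha$. Since $\|H\|\le1$, this gives (G1).

Suppose that (G2) fails at $x$, and put $r=\|x\|/\sqrt d$. Then there are a set $I$ of size $\lceil\delta^2d/2\rceil$ and an integer vector $a$ with $\|a\|\le(r+1)\sqrt d$ such that $\|(Hx-a)_I\|\le(2+r)^{-p}\|x\|$. Apply Lemma 5 with $\omega=\delta^2/2$, and group the vectors $x$ by $j=\lfloor r\rfloor$. A union bound over $x,I,a$ gives failure probability at most
$$\sum_{j\ge0}\Big[50(j+3)^2\big(C(j+2)^{-p}\big)^{c}\Big]^d\le e^{-d}$$
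for large $p$.

Each row of $U$ is uniform on the sphere. By Lévy's concentration inequality, $(\sum_{j\le k}U_{ij}^2)^{1/2}\le\sqrt{k/d}+d^{-1/4}$ for all $i,k$, except with probability $2d^2e^{-c\sqrt d}$. Squaring and summing by parts gives (G3). □

For the rest of Appendices A–C, fix $U$ satisfying (G1)–(G3). We measure the noise at an integer vector $z$ in two ways. Let $N(z)\triangleq D(Hz)$, and let $\ell(z)$ be the largest number such that $|(Hz)_i|_{\mathbb Z}\ge\ell(z)$ for all but at most $\delta d$ indices. The triangle inequality and (G2) give
$$N(z-z')\le N(z)+N(z'),\qquad N(z)\ge\tfrac d2\,\ell(z),\qquad\ell(z)\ge\theta(\|z\|/\sqrt d).\tag{A.3}$$
For $y\in\mathbb R^d$ and $|I|\le2\delta d$, (G1) gives $\alpha\|y_I\|\le\|Hy_I\|\le\|Hy\|+\|y_{I^c}\|$. Therefore
$$\|y\|\le\tfrac2\alpha\big(\|Hy\|+\|y_{I^c}\|\big).\tag{A.4}$$

### A.3 Regeneration of rounding noise

The following proof compares two independent copies, as is common for small-ball estimates (see Rudelson and Vershynin, 2013, Corollary 2.4).

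**Lemma 7.** *Let $\beta\triangleq3^{-p-1}$. If $y$ is the stochastic rounding of $x\in\mathbb R^d$ to $\mathbb Z^d$, then*
$$\Pr\big(\ell(y)<\beta\sqrt{D(x)/d}\big)\le(2/\delta)e^{-D(x)/16}.$$

*Proof.* We may assume $D=D(x)>0$. Let $I(y)=\{i:|(Hy)_i|_{\mathbb Z}<\beta\sqrt{D/d}\}$. Call $y$ bad if $|I(y)|>\delta d$; this is the event in the statement.

Let $y'$ be an independent copy of $y$. Given that both are bad, Cauchy–Schwarz shows that the mean of $|I(y)\cap I(y')|$ is
$$\sum_i\Pr(i\in I(y)\mid y\text{ bad})^2\ge\delta^2d.$$
The intersection has at most $d$ elements. It therefore has at least $\delta^2d/2$ elements with conditional probability at least $\delta^2/2$.

On the intersection, $|(H(y-y'))_i|_{\mathbb Z}<3^{-p}\sqrt{D/(2d)}$. Also $\|y-y'\|\le\sqrt d$, and $\theta(r)\ge3^{-p}r$ for $r\le1$. By (G2), an intersection this large forces $\|y-y'\|^2<D/2$.

But $\|y-y'\|^2$ is a sum of independent Bernoulli variables with mean $\sum_i2|x_i|_{\mathbb Z}(1-|x_i|_{\mathbb Z})\ge D$. Hence $\frac{\delta^2}2\Pr(y\text{ bad})^2\le e^{-D/8}$. □

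## B Lower bound on the hitting time

### B.1 Proof of Proposition 2

We apply the Chernoff iteration of Kim and Park (2026, Lemma 16) to the Euclidean norm. Set $\rho=(2+K)^{-2p}/64$.

Since $\|Tz-z\|\le\|Hz\|\le S\|z\|$ and rounding moves a point by at most $\sqrt d$,
$$\|z_t\|>K\sqrt d\quad\Longrightarrow\quad\|z_{t+1}\|\ge(1-S)\|z_t\|-\sqrt d\ge\sqrt d.\tag{B.1}$$
If $0<\|z_t\|\le K\sqrt d$, then $N(z_t)\ge4\sqrt{\rho d}\,\|z_t\|$ by Eq. (A.3). Because $m\ge1$, the conditional mean of $\|z_{t+1}\|_0$ is $\sum_i\min\{1,|(Jz_t)_i|\}\ge N(z_t)$. Therefore
$$\Pr\big(\|z_{t+1}\|_0<2\sqrt{\rho d}\,\|z_t\|\ \big|\ z_t\big)\le e^{-\sqrt{\rho d}\,\|z_t\|/2}.\tag{B.2}$$
Until the recurrence is first violated, $\|z_t\|^2$ at least doubles in each step that ends below $\rho d$, and it never returns below $\rho d$. The probability of a violation is thus at most
$$(1+\log_2d)e^{-\sqrt{\rho d}/2}+(e^{\rho d/4}+1)e^{-\rho d/2}\le e^{-c\sqrt d}.\qquad\square$$

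### B.2 Step lengths after an initial period

**Lemma 8.** *For $t\ge64M^2$ and $a\ge d$, we have $\Pr(\|z_t-z_{t-1}\|>70\sqrt a)\le2Me^{-a}$.*

*Proof.* We first prove a discrete form of the regularization estimate for gradient flows (Brezis, 1973). Let $x_k=T^kx_0$ with $x_0\in B$. Since $F$ is convex and $1$-smooth, all $x,y\in B$ satisfy
$$F(Tx)\le F(y)+\tfrac12\big(\|x-y\|^2-\|Tx-y\|^2\big)$$
(Beck and Teboulle, 2009, Lemma 2.3). The map $T$ is nonexpansive, so the step lengths $\|x_{k+1}-x_k\|$ do not increase.

Fix $n\ge2$ and let $\omega=\|x_{n+1}-x_n\|$. Taking $y=x$ gives $F(x_k)-F(x_n)\ge(n-k)\omega^2/2$ for $k\le n$. Taking $y=x_n$ and summing over $x=x_0,\dots,x_{n-1}$ then gives $n(n-1)\omega^2/4\le\|x_0-x_n\|^2/2$. Thus
$$\|x_{n+u}-x_n\|\le(2u/n)\|x_0-x_n\|\qquad(u\in\mathbb N).\tag{B.3}$$

We next compare the chain with this iteration. Let $g$ be a standard Gaussian vector, $y\in\mathbb R^d$, and $r\ge1$. Conditionally on the past, Hoeffding's lemma gives
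$$\mathbb Ee^{\|y+\xi_s\|^2/r}=\mathbb Ee^{\sqrt{2/r}\langle g,y+\xi_s\rangle}\le\mathbb Ee^{\sqrt{2/r}\langle g,y\rangle+\|g\|^2/(4r)}=\Big(\frac r{r-1/2}\Big)^{d/2}e^{\|y\|^2/(r-1/2)}.$$
Apply this $k$ times, starting from $r=k$, and use Eq. (1) with the nonexpansiveness of $\Pi$ and $J$. We obtain $\mathbb E\exp(\|z_{s+k}-T^kz_s\|^2/k)\le2^{d/2}$, and hence
$$\Pr(\|z_{s+k}-T^kz_s\|^2>2ka)\le e^{-a}.\tag{B.4}$$

Write $R(u)=\|z_t-z_{t-u}\|$. For $64u\le t$, take $x_0=z_{t-64u}$ and $E=\sqrt{128ua}$. Except with probability $2e^{-a}$, both $\|z_{t-u}-x_{63u}\|$ and $\|z_t-x_{64u}\|$ are at most $E$. In that case Eq. (B.3) gives
$$R(u)\le2E+\tfrac2{63}\big(R(64u)+R(u)+E\big),\qquad\text{so}\qquad R(u)\le\tfrac1{16}R(64u)+3E.$$
Let $j\ge0$ be minimal with $16^j\ge M$, so that $64^j\le t$ and $j\le M$. Iterate over $u=1,64,\dots,64^{j-1}$. Since $B$ has diameter $2M\sqrt d$, we get $R(1)\le2\sqrt d+6\sqrt{128a}\le70\sqrt a$. □

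### B.3 A small-ball bound for adapted noise

Small-ball bounds for martingales with adapted variances were proved by Gurel-Gurevich et al. (2013) and, using test functions, by Armstrong and Zeitouni (2014). We need a version that tracks the dimension and the spectrum of $J$.

**Lemma 9.** *Fix $\nu>0$. Let $\zeta_0,\dots,\zeta_{L-1}$ be adapted random vectors. Suppose that, given the past, each has independent centered coordinates ranging over intervals of length one, and all but at most $\delta d$ of these have variance at least $\nu$. Then, for every $a\in\mathbb R^d$ and $R\ge C$,*
$$\Pr\Big(\Big\|\sum_{j<L}J^{L-1-j}\zeta_j-a\Big\|\le R\sqrt d\Big)\le\exp\Big(d+2d\log R-c\sum_i\log\min\{L,1/\mu_i\}\Big).$$

*Proof.* Put $u_k=R^2+k$. Let $P_k$ project onto the eigenvectors of $H$ with $\mu_i\le1/u_k$, let $n_k$ be its rank, and set $W_k=P_k/(2u_k)$. Then $W_k-W_k^2\succeq W_{k+1}$. Define $X_j=\sum_{i<j}J^{L-1-i}\zeta_i-a$.

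Fix $j$ and condition on the past. Put $k=L-1-j$ and $Q=J^{2k}W_k$, and let $\Sigma$ be the covariance of $\zeta_j$. We have
$$X_{j+1}^\top W_kX_{j+1}=X_j^\top W_kX_j+2\langle J^kW_kX_j,\zeta_j\rangle+\zeta_j^\top Q\zeta_j.$$
Separate the last two terms by Cauchy–Schwarz, and apply Hoeffding's lemma and Eq. (A.2). This gives
$$\mathbb Ee^{-X_{j+1}^\top W_kX_{j+1}}\le\exp\big(-X_j^\top(W_k-W_k^2)X_j-\operatorname{tr}(Q\Sigma)+C\operatorname{tr}Q^2\big).$$

Let $y$ be a unit eigenvector with eigenvalue $\mu\le1/u_k\le\alpha/4$. By Eq. (A.4), $y^\top\Sigma y\ge\nu\alpha^2/16$. Moreover, $(1-\mu)^{2k}\ge1/16$. Hence $\operatorname{tr}(Q\Sigma)\ge cn_k/u_k$, whereas $\operatorname{tr}Q^2\le n_k/u_k^2$. For large $R$, the right-hand side above is therefore at most $\exp(-X_j^\top W_{k+1}X_j-cn_k/u_k)$.

Iterating gives $\mathbb Ee^{-X_L^\top W_0X_L}\le\exp(-c\sum_{k<L}n_k/u_k)$, where we may take $c\le1$. Comparison with an integral gives
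$$\sum_{k<L}\frac{n_k}{u_k}=\sum_i\sum_{k<L}\frac{\mathbb 1\{u_k\le1/\mu_i\}}{u_k}\ge\sum_i\log\frac{\min\{L,1/\mu_i\}}{R^2}.$$
Finally, $\|X_L\|\le R\sqrt d$ implies $X_L^\top W_0X_L\le d$. Apply Markov's inequality. □

### B.4 Proof of part (i) of Theorem 1

Write $\Phi=\Phi_m=\varphi d$. Take $K=2/(1-S)$ and the corresponding $\rho$. Proposition 2 proves the claim when $\varphi$ is bounded by a constant, so we may assume that $\varphi$ is as large a constant as we need, or larger. Set
$$L=\lfloor m^{1/8}\rfloor,\qquad\epsilon=(\varphi+3)^{-p}/5,\qquad t_0=64M^2+d.$$
Since $\varphi\le\log(1+m^2)$, the integer $L$ exceeds any fixed power of $\varphi$. The assumption on $d$ ensures $t_0\le e^{\rho d/4}$ and $2L/\delta\le e^{\epsilon d/64}$.

Call a state $z$ *active* if $N(z)\ge\epsilon d$, and *quiet* otherwise. The absorbing state $0$ is quiet.

**Step 1: reduction to a window.** By Proposition 2, $\|z_{t_0}\|^2\ge\rho d$ except with probability $e^{-c\sqrt d}$. To reach $0$ afterwards, the chain must step from $\{\|z\|^2\ge\rho d\}$ to its complement.

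By Eq. (B.1), this step starts at a state with $\|z\|\le K\sqrt d$. That state is active because $N(z)\ge4\rho d$. By Eq. (B.2), the step has conditional probability at most $e^{-\rho d/2}$. So the probability that it occurs at one of the first $L$ active times from $t_0$ onward is at most $Le^{-\rho d/2}\le e^{-\rho d/4}$.

By Lemma 8 with $a=3\Phi$, except with probability $e^{-\Phi}$,
$$\|z_t-z_{t-1}\|\le\varphi\sqrt d\qquad(t_0\le t\le e^\Phi).\tag{B.5}$$
For $s\ge t_0$, let $\mathcal E_s$ be the event that Eq. (B.5) holds, $s<\tau\le e^\Phi$, and $[s,\tau]$ contains exactly $L$ active times, the first being $s$. It suffices to prove
$$\Pr(\mathcal E_s)\le2e^{-c\Phi}.\tag{B.6}$$
Indeed, summing over $s\le e^{c\Phi/2}$ and adding the probabilities above then proves part (i).

**Step 2: deleting quiet times.** By Eq. (A.3), every integer vector $x$ with $\sqrt d\le\|x\|\le(\varphi+1)\sqrt d$ has $N(x)>2\epsilon d$. Hence the distance between two quiet states never lies in this interval. This is an overlap gap in the sense of Gamarnik (2021). Under Eq. (B.5), induction shows that a run of consecutive quiet states stays within $\sqrt d$ of its first state.

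Let $\sigma_0<\sigma_1<\cdots$ be the active times from $s$ onward, with value $\infty$ once there are no more. These are stopping times. Put $x_j=z_{\sigma_j}$ and $y_j=Jx_j+\xi_{\sigma_j}$. On $\mathcal E_s$, set $x_L=0$ and write, for $j<L$,
$$x_{j+1}=Jx_j+\xi_{\sigma_j}+\chi_j+e_j,\qquad\chi_j=\Pi(y_j)-y_j,\qquad e_j=x_{j+1}-z_{\sigma_j+1}.\tag{B.7}$$
Then $\|e_j\|\le(\varphi+1)\sqrt d$, and $e_j=0$ if $z_{\sigma_j+1}$ is active. Summing displacements backward from $x_L=0$ gives $\|x_j\|\le3L\varphi\sqrt d$. Both $\|x_j\|$ and $\|y_j\|$ are therefore at most $L^2\sqrt d$.

The clipping terms are integer vectors with $\|\chi_j\|_1\le\|y_j\|^2/m\le d/L^4$. Thus $(\chi_j)_{j<L}$ belongs to the set of points of $\mathbb Z^{dL}$ with $\ell_1$ norm at most $d/L^3$. This set has size at most
$$e^{d/L^2}\Big(\sum_{k\in\mathbb Z}e^{-L|k|}\Big)^{dL}\le e^d.\tag{B.8}$$

**Step 3: most active steps are noisy in almost all coordinates.** Call $j<L$ a *failure* if $\sigma_j<\infty$, $\|x_j\|\le L^2\sqrt d$, and
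$$\ell(z_{\sigma_j+1})<\beta\sqrt{N(x_j)/(2d)}.$$
Under the first two conditions, at most $L^4d/m^2\le\epsilon d/2$ coordinates of $Jx_j$ are clipped. Hence $D(Tx_j)\ge N(x_j)/2\ge\epsilon d/2$. By Lemma 7, a failure has conditional probability at most $(2/\delta)e^{-\epsilon d/32}$. The probability of at least $q=\lceil64\varphi/\epsilon\rceil$ failures is thus at most
$$\big((2L/\delta)e^{-\epsilon d/32}\big)^q\le e^{-\Phi}.$$

Work on $\mathcal E_s$ with fewer than $q$ failures, and put $\nu_0=\beta^2/36\ge\epsilon$. If $j$ is not a failure, Eq. (A.3) gives
$$N(z_{\sigma_j+1})\ge\tfrac\beta3\sqrt{dN(x_j)}\ge2\min\{N(x_j),\nu_0d\}.$$
In particular, $z_{\sigma_j+1}$ is active and $e_j=0$. After $r=\lceil\log_2(1/\epsilon)\rceil$ consecutive non-failures we have $N\ge\nu_0d$. One more gives $\ell\ge\ell_0\triangleq\beta\sqrt{\nu_0/2}$. So at most $(q+1)(r+1)$ indices $j<L$ have $\ell(x_j)<\ell_0$.

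**Step 4: applying the small-ball bound.** On the whole probability space, define $\zeta_j=\xi_{\sigma_j}$ if $\sigma_j<\infty$ and $\ell(x_j)\ge\ell_0$. Otherwise, let $\zeta_j$ be a fresh uniform element of $\{\pm\frac12\}^d$. Let the past at stage $j$ consist of the chain up to $\sigma_j$ and the earlier $\zeta_i$. Conditionally on the chain up to time $s$, these vectors satisfy Lemma 9 with $\nu=\ell_0/2$.

On $\mathcal E_s$ with fewer than $q$ failures, unrolling Eq. (B.7) gives
$$\Big\|\sum_{j<L}J^{L-1-j}\zeta_j+J^Lz_s+\sum_{j<L}J^{L-1-j}\chi_j\Big\|\le R\sqrt d,$$
where $R=2(q+1)(r+1)+q(\varphi+1)\le\varphi^C$. Since $L\ge m^{1/9}$, we have $\sum_i\log\min\{L,1/\mu_i\}\ge(\Phi-d)/18$. Lemma 9 and a union bound over the arrays counted in Eq. (B.8) yield
$$\Pr(\mathcal E_s)\le e^{-\Phi}+\exp\big(d(C\log\varphi-c\varphi)\big).$$
For large $\varphi$, this is Eq. (B.6). □

## C Upper bound on the hitting time

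Throughout this appendix, $m\ge M/2$ and $\Phi_M=\varphi d$. We show that, from any state, the chain reaches $0$ within $e^d$ steps with probability at least $e^{-C\Phi_M}$.

### C.1 Reaching the minimizer from distance $O(\sqrt d)$

The choice of rounding outcomes below is that of Kim and Park (2026, Proposition 31). Property (G2) replaces their bound on the condition number.

**Lemma 10.** *Fix $K\ge1$. From a state with $\|z\|\le K\sqrt d$, the chain reaches $0$ within $C\log d$ steps with probability at least $e^{-Cd}$.*

*Proof.* For states in this ball, Eq. (A.3) gives $\|Hz\|\ge N(z)/\sqrt d\ge c\|z\|$. Since $\|Jz\|^2\le\|z\|^2-\|Hz\|^2$, we get $\|Tz\|\le(1-2\epsilon)\|z\|$ for a constant $\epsilon\in(0,1/2)$.

Every real $x$ has a rounding outcome of magnitude at most $(1+\epsilon)|x|$ and probability at least $e^{-C|x|}$. If $|x|\le1/2$, take $0$. If $|x|>1/2$, round toward zero when this has probability at least $\epsilon/2$. Otherwise take the other outcome, which lies within $\epsilon/2$ of $x$.

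Applying this to each coordinate of $Tz$, the norm shrinks by the factor $1-\epsilon$ with probability at least $e^{-C\sqrt d\|z\|}$. After $C\log d$ such steps the norm is below one, so the state is $0$. The exponents form a geometric series with sum at most $Cd$. □

For $M$ bounded by a constant, Lemma 10 applies to every state. In Appendices C.2 and C.3 we therefore assume that $M$ exceeds a large constant.

### C.2 Reaching a noisy state with a small objective

Set $b\triangleq\alpha^2/20$ and $\ell_1\triangleq\delta\beta^2/2$.

**Lemma 11.** *Let $z$ be a state.*

*(i) Every possible next state $z'$ satisfies $F(z')\le F(z)+\frac12\|z'-Tz\|^2\le F(z)+d/2$.*

*(ii) If $F(z)\le bM^2d$, then more than $\delta d$ coordinates of $Jz$ lie strictly inside their range in $B$ and satisfy $|(Jz)_i|_{\mathbb Z}\ge\ell(z)$. In particular, $D(Tz)\ge\delta d\,\ell(z)$.*

*Proof.* Put $e=Tz-z$ and $r=z'-Tz$. The projection inequality gives $\langle Hz,e\rangle\le-\|e\|^2$. A coordinate with $r_i\ne0$ is not clipped, so $\langle Hz,r\rangle=-\langle e,r\rangle$. Hence
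$$F(z')-F(z)\le\langle Hz,e+r\rangle+\tfrac12\|e+r\|^2\le\tfrac12\|r\|^2.$$
This proves (i). The same computation with $r=0$ gives $F(Tz)\le F(z)$.

Suppose that at most $2\delta d$ coordinates of $Jz$ are strictly inside. Then $Tz$ agrees with a vertex of $B$ on the others, so $\|Tz\|^2\ge M^2d/8$. By (G1),
$$F(z)\ge F(Tz)\ge\tfrac12\|HTz\|^2\ge\alpha^2M^2d/16>bM^2d,$$
a contradiction. Discarding the at most $\delta d$ coordinates below level $\ell(z)$ proves (ii). □

**Lemma 12.** *From any state, with probability at least $(Md)^{-C}$, the chain visits within $M^2+d$ steps either $0$ or a state $z$ with $F(z)\le8d$ and $\ell(z)\ge\ell_1$.*

*Proof.* Eq. (1) gives $\mathbb E\|z_{t+1}\|^2\le\mathbb E\|z_t\|^2-2\mathbb EF(z_t)+d/4$. So the average of $\mathbb EF(z_t)$ over $t<M^2$ is at most $3d$. With probability at least $1/2$, the chain therefore visits a state $z$ with $F(z)\le6d$ before time $M^2$. Assume $z\ne0$. All states below have $F\le8d\le bM^2d$, so Lemma 11(ii) applies to them.

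By Eq. (A.3), $\ell(z)\ge(Md)^{-C}$. Choose a large constant number $k$ of the coordinates given by Lemma 11(ii). Move each of these coordinates of $Tz$ to the midpoint of its grid cell, obtaining $x$ with $D(x)\ge k/2$. By Lemma 7, the rounding of $x$ has $\ell\ge\beta/\sqrt d$ with probability at least $1/2$. Each outcome is at least $\ell(z)^k$ times as likely when $Tz$ is rounded instead. Thus, with probability at least $(Md)^{-C}$, the next state $z'$ has $D(Tz')\ge\delta\beta\sqrt d$.

Now put $\nu_1=\delta^2\beta^2/4$, and suppose that the current state $z$ has $D=D(Tz)\in[\delta\beta\sqrt d,\nu_1d)$. By Lemma 7 and Markov's inequality, with probability at least $1/2$,
$$\ell(z')\ge\beta\sqrt{D/d}\qquad\text{and}\qquad\|z'-Tz\|^2\le4D.$$
Then $F(z')\le F(z)+2D$ and $D(Tz')\ge\delta\beta\sqrt{Dd}\ge2D$.

After at most $\log_2d$ such steps we have $D\ge\nu_1d$, and these steps increase $F$ by at most $4\nu_1d\le d$. One further step gives $\ell\ge\beta\sqrt{\nu_1}=\ell_1$ with probability at least $1/2$. The final value of $F$ is at most $6d+d/2+d+d/2=8d$. □

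### C.3 Contraction over one time scale

Define $G(t)\triangleq\sum_i\min\{t,1/\mu_i\}$ and $t^\circ\triangleq SM^2/(60\varphi)$. For large $M$, we have $M\le t^\circ\le M^2$. Set
$$V(t)\triangleq\begin{cases}\min\{td/4,\,3G(t)\},&t\le t^\circ,\\ td/4,&t>t^\circ.\end{cases}$$
The next proof synchronizes two processes by a control and pays for it in relative entropy. This is the method of generalized couplings; see Kulik and Scheutzow (2018) and Altschuler and Chewi (2023).

**Lemma 13.** *There is a constant $t_*$, a power of two, with the following property. Let $t_*\le t\le M^2$ be an integer, and let $z_0=z$ satisfy*
$$\ell(z)\ge\ell_1,\qquad F(z)+td/2\le bM^2d,\qquad\|z\|^2\le16td/b.$$
*Then*
$$\Pr\big(\ell(z_t)\ge\ell_1,\ \|z_t\|^2\le\tfrac14\|z\|^2+8V(t)\big)\ge\tfrac14e^{-C\|z\|^2/t}.$$

*Proof.* Let $\gamma=60/\alpha^2$, and take $t_*\ge\gamma$. We define a second law $\mathbb Q$ for the chain, together with a process $x_s$ started at $x_0=0$. Put $y_s=z_s-x_s$ and
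$$I_s=\{i:|(Hz_s)_i|_{\mathbb Z}<\ell_1\}\cup\{i:\gamma|(Jy_s)_i|/t>\ell_1/2\},\qquad u_s=-\tfrac\gamma t(Jy_s)_{I_s^c}.$$
Under $\mathbb Q$, round $Jz_s+u_s$ stochastically to $\mathbb Z^d$, call the rounding error $\xi_s$, and set
$$z_{s+1}=\Pi(Jz_s+u_s+\xi_s),\qquad x_{s+1}=\Pi(Jx_s+\xi_s).$$
Then $\|y_{s+1}\|\le\|Jy_s+u_s\|\le\|y_s\|\le\|z\|$.

**Cost of the control.** The control moves only coordinates at distance at least $\ell_1$ from $\mathbb Z$, and moves them by at most $\ell_1/2$. It therefore leaves the set of possible outcomes unchanged. The relative entropy of $\mathrm{Bernoulli}(a+u)$ with respect to $\mathrm{Bernoulli}(a)$ is at most $u^2/(a(1-a))$. By the chain rule, the laws of the first $t$ rounding outcomes satisfy
$$\mathrm{KL}(\mathbb Q\,\|\Pr)\le\frac2{\ell_1}\,\mathbb E_{\mathbb Q}\sum_{s<t}\|u_s\|^2\le C\|z\|^2/t.\tag{C.1}$$

**Persistence of the noise.** Lemma 11(i) gives $F(z_s)\le bM^2d$ for $s\le t$. If $\ell(z_s)\ge\ell_1$, Lemma 11(ii) gives $D(\Pi(Jz_s+u_s))\ge\delta\ell_1d/2$. Note that $\beta\sqrt{\delta\ell_1/2}=\ell_1$. By Lemma 7, $\ell(z_s)\ge\ell_1$ for all $s\le t$, except with $\mathbb Q$-probability $M^2e^{-cd}\le1/4$.

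**Synchronization.** Work on this event. The second set in the definition of $I_s$ has size at most $(2\gamma\|z\|/(\ell_1t))^2\le Cd/t$, which is at most $\delta d$ for large $t_*$. So $|I_s|\le2\delta d$. Since $y_s=Jy_s+Hy_s$, Eq. (A.4) gives
$$\|y_s\|^2\le\tfrac{20}{\alpha^2}\big(\|Hy_s\|^2+\|(Jy_s)_{I_s^c}\|^2\big).$$
Consequently,
$$\|y_{s+1}\|^2\le\|y_s\|^2-\|Hy_s\|^2-\tfrac\gamma t\|(Jy_s)_{I_s^c}\|^2\le(1-3/t)\|y_s\|^2,$$
and $\|y_t\|^2\le\|z\|^2/8$.

**Size of the second process.** We claim that $\mathbb E_{\mathbb Q}\|x_t\|^2\le V(t)$. Each step adds at most $d/4$ to this expectation, which gives the bound $td/4$.

Now let $t\le t^\circ$, and consider the unclipped process $\tilde x_0=0$, $\tilde x_{s+1}=J\tilde x_s+\xi_s$. Put
$$g_i=\sum_jU_{ij}^2\min\{t,1/\mu_j\}\ge\sum_{k<t}(J^{2k})_{ii}.$$
Then $\mathbb E_{\mathbb Q}\|\tilde x_t\|^2\le\sum_ig_i/4=G(t)/4$. For $s\le t$, the Azuma–Hoeffding inequality gives $\mathbb Q(|\tilde x_{s,i}|>r)\le2e^{-2r^2/g_i}$.

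Since $u/\log(1+u)$ is increasing, $G(t)\le G(t^\circ)\le t^\circ\Phi_M/(S\log M)$. Together with (G3) and $\sqrt d\ge\log M$, this yields
$$g_i\le2G(t)/d+2t/\sqrt d\le M^2/(12\log M).$$
Recall that $B\supseteq[-M/2,M/2]^d$. Integrating the tail bound gives
$$\mathbb E_{\mathbb Q}\operatorname{dist}(\tilde x_s,B)^2\le\sum_ig_ie^{-M^2/(2g_i)}\le dM^{-4}.$$
By nonexpansiveness, $\|x_{s+1}-\tilde x_{s+1}\|\le\|x_s-\tilde x_s\|+\operatorname{dist}(\tilde x_{s+1},B)$. Hence $\mathbb E_{\mathbb Q}\|x_t-\tilde x_t\|^2\le t^2dM^{-4}\le d\le G(t)$. It follows that $\mathbb E_{\mathbb Q}\|x_t\|^2\le3G(t)$, proving the claim.

**Conclusion.** By Markov's inequality, $\|x_t\|^2\le4V(t)$ with $\mathbb Q$-probability at least $3/4$. Since $\|z_t\|^2\le2\|y_t\|^2+2\|x_t\|^2$, the event $\mathcal E$ in the statement has $\mathbb Q(\mathcal E)\ge1/2$. The data-processing inequality gives
$$\mathbb Q(\mathcal E)\log\frac1{\Pr(\mathcal E)}\le\mathrm{KL}(\mathbb Q\,\|\Pr)+\log2.$$
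Now use Eq. (C.1). □

### C.4 Proof of part (ii) of Theorem 1

Suppose first that $M$ is large, and start from a nonzero state supplied by Lemma 12. Let $t_1$ be a power of two in $[bM^2/4,bM^2/2]$. Apply Lemma 13 successively with $t_j=2^{1-j}t_1$, ending with $t_*$. The total length is less than $bM^2$, so $F\le8d+bM^2d/2\le bM^2d$ and the hypothesis on $F$ holds throughout.

Let $a_j$ be the squared norm at the start of stage $j$, divided by $t_j$. As long as the stages succeed,
$$a_1\le16d/b,\qquad a_{j+1}\le a_j/2+16V(t_j)/t_j.$$
Since $V(t)\le td/4$, every $a_j$ is at most $16d/b$, as Lemma 13 requires. The recursion also gives
$$\sum_ja_j\le Cd+32\sum_jV(t_j)/t_j.$$
There are at most $1+\log_2(60\varphi/S)$ stages with $t_j>t^\circ$. They contribute at most $C\varphi d$ to the last sum. The remaining stages contribute at most
$$3\sum_i\sum_j\min\Big\{1,\frac1{t_j\mu_i}\Big\}\le3\sum_i\big(3+\log_2\min\{M^2,1/\mu_i\}\big)\le C\Phi_M.$$
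By the Markov property, all stages succeed with probability at least $M^{-C}e^{-C\Phi_M}$. The final state has $\|z\|^2\le8t_*d/b$, so Lemma 10 applies with a constant $K$.

Combining these estimates, the chain reaches $0$ from any state within $C(M^2+d)\le e^d$ steps, with probability at least $e^{-C\Phi_M}$. For bounded $M$, the same conclusion follows from Lemma 10 alone. The probability that $\lceil de^{C\Phi_M}\rceil$ consecutive attempts all fail is at most $e^{-d}$. Since $\Phi_M\ge d\log2$, enlarging $C$ completes the proof. □

## D Exponential hitting times under the quantile condition

We now assume only Eq. (3). Constants depend only on $S$ and $\gamma$.

### D.1 Gradients at sparse displacements

The first lemma is a standard net argument of the kind used for Euclidean sections of $\ell_1$ (Kashin, 1977).

**Lemma 14.** *For $s\in(0,1]$, there are $\epsilon_0,c>0$, depending on $s,\gamma$, with the following property. Let $\Gamma$ have at most $d$ independent centered Gaussian rows and at most $\epsilon_0d$ columns, and let $k'\ge\gamma d$. Suppose that, for every unit $x$, all entries of $\Gamma x$ have variance at most one and at least $k'$ have variance at least $s^2$. Then, with probability at least $1-e^{-cd}$, we have $\|\Gamma\|\le4\sqrt d$, and for every unit $x$ at least $3k'/4$ entries of $\Gamma x$ have magnitude at least $s/20$.*

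*Proof.* A centered Gaussian of variance at least $s^2$ has magnitude below $s/10$ with probability less than $0.08$. For fixed $x$, except with probability $e^{-c'd}$, at least $7k'/8$ entries of $\Gamma x$ have magnitude at least $s/10$, and $\|\Gamma x\|\le2\sqrt d$.

For small $\epsilon_0$, a union bound gives both properties on a net of radius $r=s\sqrt\gamma/240$. It follows that $\|\Gamma\|\le4\sqrt d$. Moving $x$ by at most $r$ changes at most $6400r^2d/s^2\le k'/8$ entries by more than $s/20$. □

**Lemma 15.** *There are $a,\epsilon\in(0,1/4]$ such that the following holds with probability at least $1-e^{-cd}$. For every $z\in\mathbb R^d$ with $\|z\|_0\le\epsilon d$, at least $d/2$ indices satisfy $z_i=0$ and $|(Az)_i|\ge a\|Az\|/\sqrt d$.*

*Proof.* Fix $I$ of size $\lfloor\epsilon d\rfloor$. We prove the claim for vectors supported on $I$, with $a$ and $c$ independent of small $\epsilon$. A union bound over $I$ then finishes the proof, after decreasing $\epsilon$.

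We first show that, with probability at least $1-e^{-cd}$,
$$\|(Az)_{I^c}\|\ge c\|Az\|\qquad(z\in\mathbb R^I).\tag{D.1}$$
The subspace $U^\top\mathbb R^I$ is distributed as the range of a $d\times|I|$ standard Gaussian matrix $G$, with rows $g_i$. We may assume $\|G\|\le4\sqrt d$. Write $U^\top z=Gx$ and $U^\top(Az)_I=Gy$. Then $U^\top(Az)_{I^c}$ has entries $\langle g_i,\lambda_ix-y\rangle$. It suffices to show that this vector has norm at least $c\sqrt d\,\|y\|$ for all $x,y$.

If $\lambda_{d+1-k}=0$, at least $d/2$ entries equal $-\langle g_i,y\rangle$, and Lemma 14 applies to them. Otherwise, rescale so that $\lambda_{d+1-k}=1$. Put $\psi_i=\arctan\lambda_i$ and
$$\Gamma(x,y)_i=\frac{\langle g_i,\lambda_ix-y\rangle}{\sqrt{1+\lambda_i^2}}=\langle g_i,\ x\sin\psi_i-y\cos\psi_i\rangle.$$
By Eq. (3), there is $s=s(\gamma)>0$ such that $\sin(\psi_j-\psi_i)\ge3s$ whenever $i\le k$ and $j\ge d+1-k$.

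Let $\|x\|^2+\|y\|^2=1$, so all entries of $\Gamma(x,y)$ have variance at most one. If entries $i$ and $j$ as above both had variance below $s^2$, solving for $x$ and $y$ would give $\|x\|,\|y\|<2/3$, which is impossible. So either the first $k$ or the last $k$ entries all have variance at least $s^2$. Lemma 14 gives $\|\Gamma(x,y)\|\ge c\sqrt d$, which proves Eq. (D.1).

The subspace $\{(Az)_{I^c}:z\in\mathbb R^I\}$ has dimension at most $|I|$, and its law is invariant under rotations of $\mathbb R^{I^c}$. It can therefore be realized inside the range of an $|I^c|\times|I|$ standard Gaussian matrix. By Lemma 14, each of its vectors $u$ has at least $3|I^c|/4\ge d/2$ entries of magnitude at least $\|u\|/(80\sqrt d)$. Combine this with Eq. (D.1). □

### D.2 Proof of Theorem 3

Work on the event of Lemma 15, and decrease $\epsilon$ so that $\epsilon\le a^2/16$. Write $h_t=\|z_t\|_0$, and call a state *dense* if it has more than $\epsilon d$ nonzero coordinates.

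**Sparse states.** Let $1\le h=\|z\|_0\le\epsilon d$ and $g=Hz$. A zero coordinate becomes nonzero with probability $\min\{1,|g_i|\}$. A nonzero coordinate becomes zero with at most this probability. The expected numbers $b_+$ and $b_-$ of these two kinds of changes satisfy
$$b_+\ge\tfrac d2\min\{1,a\|g\|/\sqrt d\},\qquad b_-\le\min\{h,\sqrt h\,\|g\|\}\le\tfrac2a\sqrt{h/d}\;b_+.\tag{D.2}$$
For $x\in(0,1/2]$, independence gives
$$\mathbb E[x^{h_{t+1}-h_t}\mid z_t=z]\le\exp\big((1-x)(b_-/x-b_+)\big).$$
Thus $x^{h_t}$ is a supermartingale while $h_t\le\min\{\epsilon,a^2x^2/4\}d$. The probability of reaching $0$ before leaving this range is at most $x^{h_0}$.

Use first $x=d^{-1/3}$ and then $x=1/2$. From any nonzero state, the chain reaches $0$ before visiting a dense state with probability at most
$$d^{-1/3}+2^{-a^2d^{1/3}/4}\le2d^{-1/3}.$$

**Leaving the dense states.** Let $z=z_t$ be dense, let $z'=z_{t+1}$, and put $\epsilon'=a(1-S)^2\epsilon/400$. We claim that $\max\{h_{t+1},h_{t+2}\}\ge\epsilon'd$, except with probability $e^{-cd}$.

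The mean of $h_{t+1}$ is at least $D(Tz)$. If $D(Tz)\ge2\epsilon'd$, the claim follows from the lower Chernoff bound.

Otherwise, the upper Chernoff bound gives $\|z'-Tz\|\le2\sqrt{\epsilon'd}$, except with probability $e^{-cd}$. If also $h_{t+1}<\epsilon'd$, then $\|z'-z\|\ge\sqrt{\epsilon d/2}$, and so
$$\|Hz\|\ge\|Tz-z\|\ge\sqrt{\epsilon d/2}-2\sqrt{\epsilon'd}.$$
Since $\|HTz\|\ge\|Hz\|-S\|Tz-z\|\ge(1-S)\|Hz\|$, we obtain
$$\|Hz'\|\ge(1-S)\sqrt{\epsilon d/2}-4\sqrt{\epsilon'd}\ge\tfrac12(1-S)\sqrt{\epsilon d}.$$
By Eq. (D.2), $b_+\ge2\epsilon'd$ at $z'$. The lower Chernoff bound for $h_{t+2}$ now proves the claim.

**Conclusion.** By the claim and the supermartingale with $x=1/2$, the chain started at a dense state reaches $0$ before its next dense state with probability at most $e^{-cd}+2^{-\epsilon'd}\le e^{-c'd}$. A union bound over the last dense time before $\tau$ gives
$$\Pr(\tau\le e^{c'd/2})\le2d^{-1/3}+(e^{c'd/2}+1)e^{-c'd}\le3d^{-1/3}.\qquad\square$$
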